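# Constant gains and least-degree polynomial gains for underactuated parabolic cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ coupled one-dimensional parabolic equations with constant coefficients, a diffusion matrix with real positive eigenvalues, and one distributed control component. Existing modal designs for cascades use a gain that is a polynomial in the eigenvalue of the mode. We ask how small its degree can be if, for every prescribed decay rate, one polynomial must serve all modes. We first characterize the systems for which a constant gain serves any finite set of modes: they are cascades whose links are reactive or diffusive, subject to a sign condition. For these systems we give an exact formula for the least degree and an algorithm attaining it. It follows that a constant gain serves all modes, at any prescribed rate, exactly when the system is such a cascade and no two consecutive links are diffusive. A common Lyapunov matrix can be required as well exactly when no link is diffusive.

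## 1. Introduction

Parabolic systems with fewer controls than states arise when only one species of a reaction network can be influenced. For constant coefficients, their distributed controllability is decided by a Kalman condition imposed on every mode, see Ammar-Khodja et al. (2009). Couplings through second-order terms were studied in Guerrero (2007). Much less is known about how simple a stabilizing feedback can be.

An explicit feedback for cascades with distinct diffusion coefficients was given in Kitsos and Fridman (2022a,b). These authors point out that a gain designed for the reaction matrix alone need not stabilize the modes. They introduce a transformation depending polynomially on the eigenvalue $\lambda_n$, which gives a polynomial gain of degree at most $2m-3$. Its coefficients do not depend on the number of controlled modes, and this makes the design scalable. The method was extended to three semilinear equations in Kitsos, Katz and Fridman (2023). In the dual observer problem, powers of $\lambda_n$ become spatial derivatives of the measurement, see Kitsos, Besançon and Prieur (2021). The degree thus measures how many derivatives a local implementation needs. These works give no lower bounds on it. The existence of polynomial gains for general parametrized families is discussed in Sontag (1985).

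Here we ask which degree is necessary. We allow arbitrary reaction and input matrices with one input, and non-diagonal diffusion. We find all systems for which degree zero suffices. We also find the least degree for every system that admits a constant gain on each finite set of modes. Every degree occurs, even with diagonal diffusion. For instance, there is a system of four heat equations in which any finite set of modes can be stabilized at any rate by a constant gain, although no constant gain stabilizes all of them.

Two of the sufficiency statements below rest on known ideas. The high-gain stabilization of compact Hessenberg families is classical; see Wei (1994) for a characterization in the setting of interval systems. The existence of a common Lyapunov matrix for purely reactive cascades is essentially the solvability of the coupled Lyapunov inequalities of Krishnamurthy and Khorrami (2006). We include short proofs of both. The contribution consists of the necessity statements and the degree formula with its matching construction.

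Section 2 formulates the question. Section 3 states and proves the main result, Theorem 1. Section 4 applies it to examples, and Section 5 lists what remains open.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, $e_j$ are the coordinate vectors, and $\mathrm{Sym}(F)=(F+F^\top)/2$. The largest real part of an eigenvalue of $F$ is $\alpha(F)$. A matrix is *Hessenberg* if its entries below the first subdiagonal vanish. A real polynomial is *Hurwitz* if it has no zero in $\mathrm{Re}\,s\ge0$. Constants $C$ may change from line to line.

## 2. Problem statement

### 2.1 System and requirements

For $(t,x)\in[0,\infty)\times(0,L)$, consider

$$
\begin{aligned}
&z_t=Dz_{xx}+Qz+BU(t,x),\\
&z_x(t,0)=0,\qquad \gamma_1z(t,L)+\gamma_2z_x(t,L)=0,
\end{aligned}\tag{1}
$$

where $D,Q\in\mathbb R^{m\times m}$, $B\in\mathbb R^m$ and $\gamma_1^2+\gamma_2^2\ne0$. Throughout, **the eigenvalues of $D$ are real and positive**.

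Let $\lambda_1<\lambda_2<\cdots$ and $\varphi_n$ be the eigenvalues and orthonormal eigenfunctions of $-\partial_x^2$ with these boundary conditions. The classical expansion $\sqrt{\lambda_n}=n\pi/L+\mathrm{const}+O(1/n)$ gives a constant $c\ge1$ with

$$
n/c\le\lambda_{n+1}-\lambda_n\le cn,\qquad n\ge1.\tag{2}
$$

The Fourier coefficients of $z$ and $U$ satisfy $\dot z_n=(Q-\lambda_nD)z_n+BU_n$.

We call a row $K(\lambda)$ of real polynomials a **$\delta$-gain** if

$$
\alpha\big(Q-\lambda_nD+BK(\lambda_n)\big)<-\delta\tag{3}
$$

for all $n\ge1$. Let $r^*$ be the least integer $r\ge0$ such that, for every $\delta>0$, there is a $\delta$-gain of degree at most $r$. We set $r^*=\infty$ if there is no such integer.

A gain can be implemented in two ways. The first is the local feedback $U=K(-\partial_x^2)z$, that is, $U_n=K(\lambda_n)z_n$. The second uses $N$ actuators, as in Kitsos and Fridman (2022a):

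$$
U=\sum_{j=1}^Nb_j(x)u_j(t),\qquad u=\mathcal B^{-1}\mathrm{col}\{K(\lambda_n)z_n\}_{n=1}^N.\tag{4}
$$

Here $b_j\in L^2(0,L)$, and $\mathcal B=(\langle b_j,\varphi_n\rangle)_{n,j\le N}$ is assumed nonsingular.

Under (4), the first $N$ modes evolve with the matrices in (3) and force the remaining ones through a bounded operator. Choose $P_0>0$ with $\mathrm{Sym}(P_0D)>0$. For large $n$ we have $\mathrm{Sym}(P_0(Q-\lambda_nD))\le-(\delta+1)P_0$. By variation of constants, $K$ is therefore a $\delta$-gain if and only if (4) gives an $L^2$ decay rate larger than $\delta$ for every sufficiently large $N$.

We compare the property $r^*=0$ with a weaker and a stronger one.

**(F)** For all $\delta>0$ and $N\in\mathbb N$, some constant $K$ satisfies (3) for $n\le N$.

**(L)** For all $\delta>0$, there are a constant $K$ and a matrix $P>0$ such that

$$
\mathrm{Sym}\big(P(Q-\lambda_nD+BK)\big)+\delta P<0,\qquad n\ge1.\tag{5}
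$$

### 2.2 Cascades with reactive and diffusive links

Put $A=Q-\lambda_1D$ and $\mathcal C=(B,AB,\dots,A^{m-1}B)$. The relevant structure is described by the following condition.

**(C)** The matrix $\mathcal C$ is invertible, $\hat D=\mathcal C^{-1}D\mathcal C$ is Hessenberg, and $\eta_i:=-\hat D_{i+1,i}\ge0$ for $1\le i<m$.

Under (C), we call the link from $i$ to $i+1$ *diffusive* if $\eta_i>0$ and *reactive* if $\eta_i=0$. Cutting the reactive links splits $\{1,\dots,m\}$ into consecutive *blocks*, of sizes $\sigma_1,\dots,\sigma_p$. We write $m_q=\sigma_1+\dots+\sigma_q$, with $m_0=0$ and $m_q=m$ for $q\ge p$. The number of the block containing $j$ is $\beta_j$, and $\beta_0=0$.

**Example 1.** In Kitsos and Fridman (2022a), $D$ is diagonal, $B=e_1$, and $Q$ is Hessenberg with nonzero subdiagonal. Then $\mathcal C$ is invertible and upper triangular. Hence (C) holds and all blocks have size one.

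**Example 2.** Let $B=e_1$ and let $A$ be Hessenberg with positive subdiagonal. Let $D$ be lower bidiagonal, with positive diagonal and nonpositive subdiagonal. Then $\mathcal C$ is upper triangular with positive diagonal, so (C) holds. Link $i$ is diffusive exactly when the second derivative of state $i$ appears in equation $i+1$. Thus every list of block sizes occurs.

**Example 3.** Let $\lambda_1>0$ and $a\in\mathbb R$. A chain of $\ell\ge1$ species feeds $\sigma\ge1$ further species:

$$
\partial_tz_i=d_i\partial_x^2z_i+az_i+
\begin{cases}
U,&i=1,\\
z_{i-1},&2\le i\le\ell,\\
z_\ell,&\ell<i\le\ell+\sigma.
\end{cases}\tag{6}
$$

Assume that $D'=\mathrm{diag}\{d_{\ell+1},\dots,d_{\ell+\sigma}\}$ has distinct entries, and put $A'=aI-\lambda_1D'$. For $j\le\ell$, the first $j$ columns of $\mathcal C$ span the $D$-invariant space $\mathrm{span}\{e_1,\dots,e_j\}$. The last $\sigma$ components of $A^{\ell+i}B$ form a monic polynomial of degree $i$ in $A'$, applied to $(1,\dots,1)^\top$. Since $D'=(aI-A')/\lambda_1$, condition (C) holds with $\eta_i=0$ for $i\le\ell$ and $\eta_i=1/\lambda_1$ for $i>\ell$. The block sizes are $(1,\dots,1,\sigma)$.

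## 3. Least degree and stabilizing law

### 3.1 Adapted coordinates and main result

**Lemma 1.** *Under (C), there are coordinates in which:*

- *$B=e_1$, and $A$ is Hessenberg with positive subdiagonal;*
- *$D$ is block upper triangular, with diagonal blocks of sizes $\sigma_1,\dots,\sigma_p$;*
- *these blocks are lower bidiagonal with subdiagonal entries $-1$, and the diagonal entries $d_1,\dots,d_m$ of $D$ are positive.*

*Proof.* The first two properties hold in the basis $\mathcal C$. Let $E$ be a diagonal block of $\hat D$, with eigenvalues $d_1',\dots,d_\sigma'$. Put $f_1=e_1$ and $f_{i+1}=(d_i'I-E)f_i$. Since $-E$ is Hessenberg with positive subdiagonal, $(f_1,\dots,f_\sigma)$ is upper triangular with positive diagonal. Moreover, $Ef_i=d_i'f_i-f_{i+1}$, and $f_{\sigma+1}=0$ by the Cayley–Hamilton theorem. Making this change of basis in each block gives the third property and preserves the other two. ∎

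We call these coordinates *adapted*.

For a Hessenberg matrix $F$, let $\chi_j$ be the characteristic polynomial of its principal submatrix with indices $j+1,\dots,m$, and let $\chi_m=1$. Expansion along the first row gives

$$
\det\big(sI-F+e_1(k_1,\dots,k_m)\big)=\chi_0+\sum_{j=1}^mk_j\Big(\prod_{i<j}F_{i+1,i}\Big)\chi_j.\tag{7}
$$

In adapted coordinates, set

$$
\xi=1+\lambda-\lambda_1,\qquad \tau=1/\xi,\qquad M(\tau)=\tau A-(1-\tau)D=\tau(Q-\lambda D),
$$

and write $\xi_n,\tau_n$ for the values at $\lambda=\lambda_n$. The entry $M_{i+1,i}$ equals $\tau A_{i+1,i}$ on a reactive link and $\tau A_{i+1,i}+1-\tau$ on a diffusive link. Hence $\rho_0=1$ and

$$
\rho_j(\tau)=\tau^{1-\beta_j}\prod_{i<j}M_{i+1,i}(\tau),\qquad 1\le j\le m,
$$

are polynomials that are positive on $[0,1]$.

Let $\phi_j(s,\tau)=\rho_j(\tau)\chi_j(s,\tau)$, with $\chi_j$ formed from $M(\tau)$. This polynomial has degree $m-j$ in $s$ and leading coefficient $\rho_j$. By Lemma 1,

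$$
\phi_j(s,0)=\rho_j(0)\prod_{i>j}(s+d_i).\tag{8}
$$

For $K(\lambda)=-(k_1(\xi),\dots,k_m(\xi))$ and $k_0=1$, identity (7) becomes

$$
\Phi(s,\tau):=\det\big(sI-M(\tau)-\tau BK\big)=\sum_{j=0}^m\tau^{\beta_j}k_j(1/\tau)\,\phi_j(s,\tau).\tag{9}
$$

The gain is constructed as follows.

> **Algorithm 1** (given (C) and $\delta>0$)
>
> 1. In adapted coordinates, replace $A$ by $A+\delta I$ and form $M$ and $\phi_0,\dots,\phi_m$.
> 2. Set $h_p=m$ and $G=\phi_m$.
> 3. For $q=p,\dots,1$, put $j=h_q$ and $h_{q-1}=\max\{j-2,m_{q-1}\}$, and update
> $$G\leftarrow\begin{cases}\phi_{j-1}+k\tau G,&h_{q-1}=j-1,\\ \phi_{j-2}+k\tau\phi_{j-1}+k^2\tau G,&h_{q-1}=j-2.\end{cases}$$
> 4. For $j=h_0,\dots,1$, update $G\leftarrow\phi_{j-1}+kG$.
> 5. The result has the form $G=\phi_0+\sum_{j=1}^m\kappa_j\tau^{\mu_j}\phi_j$, where $\mu_j=\min\{q:j\le h_q\}$. Return $k_j(\xi)=\kappa_j\xi^{\beta_j-\mu_j}$.
>
> At each update, choose a new $k$ so large that the updated $G(\cdot,\tau)$ is Hurwitz for all $\tau\in[0,1]$.

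**Theorem 1.** *Consider (1), where $D$ has real positive eigenvalues.*

*(i) Property (F) holds if and only if (C) holds.*

*(ii) Under (C), $r^*$ is the least integer $r\ge0$ such that*

$$
\sum_{i=q}^{q'}(\sigma_i-2)\le2r\qquad\text{whenever } r<q\le q'\le p.\tag{10}
$$

*(iii) We have $r^*=0$ if and only if (C) holds and all $\sigma_i\le2$. Property (L) holds if and only if (C) holds and all $\sigma_i=1$.*

*(iv) Under (C) and (10), Algorithm 1 returns a $\delta$-gain $K$ of degree at most $r$. In adapted coordinates, let $X_r$ be the Hilbert space with norm*

$$
\|z\|_{X_r}^2=\sum_{n\ge1}\sum_{j=1}^m\xi_n^{2w_j}|z_{j,n}|^2,\qquad w_j=\min\{\beta_j,r\},
$$

*where $z_{j,n}$ is the $j$-th entry of $z_n$. The local feedback $U=K(-\partial_x^2)z$ is bounded from $X_r$ to $L^2$. The closed loop defines a strongly continuous semigroup on $X_r$, with*

$$
\|z(t)\|_{X_r}\le Ce^{-\delta t}\|z(0)\|_{X_r},\qquad t\ge0.
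$$

Note that $X_0=L^2(0,L;\mathbb R^m)$. Condition (10) places no restriction on the first $r$ blocks. Beyond them, any run of consecutive blocks may contain two states per block and $2r$ further states.

### 3.2 Proof of Theorem 1

We need three lemmas. The first justifies the updates of Algorithm 1.

Let $J\subset[0,1]$ be a compact interval. Call a real polynomial $G(s,\tau)$ *stable on $J$* if, for each $\tau\in J$, its leading coefficient in $s$ is positive and $G(\cdot,\tau)$ is Hurwitz.

**Lemma 2.** *Let $j\ge1$, and let $G$ have degree $m-j$ in $s$ and be stable on $J$. For all large $k$, the following polynomial is stable on $J$:*

*(a) $\rho\,\phi_{j-1}+kG$, where $\rho(\tau)$ is a given polynomial that is positive on $J$.*

*If $J=[0,1]$ and $G(\cdot,0)=\phi_j(\cdot,0)$, the same holds for:*

*(b) $\phi_{j-1}+k\tau G$;*

*(c) $\phi_{j-2}+k\tau\phi_{j-1}+k^2\tau G$, provided $j\ge2$.*

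*Proof.* The leading coefficients are positive. It suffices to show that the quotients by $G$ do not vanish on $\{\mathrm{Re}\,s\ge0\}\times J$. All estimates below are uniform on this set, with constants independent of $k$. We use the fact that $R/G$ is bounded there whenever $R$ has degree at most $m-j$ in $s$ and coefficients continuous in $\tau$.

Let $g$ be the leading coefficient of $G$. Put $\pi_1=\rho_{j-1}/g$ and, if $j\ge2$, $\pi_2=\rho_{j-2}/g$. These functions are smooth and positive on $J$.

(a) The quotient is $\rho\pi_1s+k+O(1)$, whose real part is positive for large $k$.

(b) The polynomial $\phi_{j-1}-\pi_1(s+d_j)G$ has degree at most $m-j$ in $s$. Its coefficients are smooth in $\tau$ and vanish at $\tau=0$, by (8). Therefore

$$
\phi_{j-1}/G=\pi_1(s+d_j)+O(\tau).\tag{11}
$$

The quotient has real part at least $\pi_1d_j+(k-C)\tau$, which is positive for $k\ge C$.

(c) The same argument, with one more step of division, gives

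$$
\phi_{j-2}/G=\pi_2(s+d_{j-1})(s+d_j)+\tau\gamma(\tau)s+O(\tau),
$$

with $\gamma$ real and bounded. Together with (11), this shows that the quotient equals

$$
\Delta(s)+O\big(\tau(1+k\tau)\big),\qquad \Delta(s)=\pi_2s^2+c_1s+c_0.\tag{12}
$$

For large $k$ and a fixed $\varepsilon>0$, the coefficients satisfy

$$
\begin{aligned}
c_1&=\pi_2(d_{j-1}+d_j)+\tau(\gamma+k\pi_1)\ge\varepsilon(1+k\tau),\\
c_0&=\pi_2d_{j-1}d_j+k\tau\pi_1d_j+k^2\tau>k^2\tau.
\end{aligned}
$$

If $\pi_2|s|^2\le c_0/2$, then $|\Delta|\ge\mathrm{Re}\,\Delta\ge c_0/2$. Otherwise,

$$
|\Delta|\ge|s|\,\mathrm{Re}(\Delta/s)\ge c_1\sqrt{c_0/(2\pi_2)}.
$$

For $k\ge1$ we have $c_0>k\tau(1+k\tau)/2$ and $\sqrt{c_0}>k\tau$. In both cases, then, $|\Delta|>\varepsilon'k\tau(1+k\tau)$ for a fixed $\varepsilon'>0$. For large $k$, $|\Delta|$ exceeds the error term in (12). ∎

The next lemma collects classical inequalities.

**Lemma 3.** *Let the real polynomial $\sum_{j=0}^ma_js^{m-j}$, with $a_0=1$, have all its zeros in $\mathrm{Re}\,s<-\delta$, where $\delta>0$. Then all $a_j$ are positive, and*

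$$
a_j\ge(\delta/m)\,a_{j-1}\qquad(1\le j\le m),\tag{13}
$$

$$
a_ia_l\le C\,a_{i+2}a_{l-2}\qquad(l-i\ge3),\tag{14}
$$

*where $C$ depends only on $m$.*

*Proof.* The polynomial is a positive combination of the powers $(s+\delta)^l$, $0\le l\le m$. In each power, the coefficient of $s^i$ is at least $\delta/m$ times that of $s^{i+1}$. This proves positivity and (13).

Differentiation preserves the Hurwitz property by the Gauss–Lucas theorem, and so does reversing the order of the coefficients. Differentiate $m-i-3$ times, reverse, and differentiate $i$ times. The result is a Hurwitz cubic whose coefficients are fixed positive multiples of $a_{i+3},\dots,a_i$. The Hurwitz test gives $a_{i+3}/a_{i+1}\le Ca_{i+2}/a_i$, and iteration gives (14). ∎

The last lemma prevents a polynomial gain from exploiting the gaps between eigenvalues.

**Lemma 4.** *For each $d$ there is $C_d$ with the following property. Let $f=f_1/f_2$, where $f_1,f_2$ are polynomials of degree at most $d$ and $f_2(\xi_n)\ne0$ for all $n$. Suppose that $|f(\xi_n)|\ge1$ for $n\le2d+1$ and that $f(\xi_n)\to0$. Then $1\le|f(\xi_n)|\le C_d$ for some $n$.*

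*Proof.* For each complex zero $\zeta$ of $f_1f_2$, mark one index $n$ minimizing $|\xi_n-\zeta|$. At most $2d$ indices are marked. By (2), $|\xi_n-\xi_{n'}|\ge n/(2c)$ for $n'\ne n$. Hence every unmarked $n$ satisfies $|\xi_n-\zeta|\ge n/(4c)$ for all these zeros.

If $n<n'$ are consecutive unmarked indices, (2) also gives $\xi_{n'}-\xi_n\le c(2d+1)^2n$. The ratio $|\xi_n-\zeta|/|\xi_{n'}-\zeta|$ and its inverse are then at most $C_0=1+4c^2(2d+1)^2$. Factoring $f_1$ and $f_2$ yields $|f(\xi_n)|\le C_0^{2d}|f(\xi_{n'})|$.

By the hypotheses, there is a last unmarked $n$ with $|f(\xi_n)|\ge1$. It satisfies the claim with $C_d=C_0^{2d}$. ∎

**Step 1: (F) implies (C).** Let $(F,B)$ be a pair and $K^\nu$ a sequence of constant rows with $\alpha(F+BK^\nu)\to-\infty$. The pair is controllable, since feedback does not move uncontrollable eigenvalues. Put $g_0=1$ and $g_j=-K^\nu F^{j-1}B$.

In the basis $(B,FB,\dots,F^{m-1}B)$, the matrix $F$ is Hessenberg with unit subdiagonal, and $K^\nu=-(g_1,\dots,g_m)$. By (7), the coefficients $a_j$ of the closed-loop characteristic polynomial are obtained from the $g_j$ by a fixed unit lower triangular matrix. Inverting it and using (13), we get $g_j/a_j\to1$. Thus

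$$
g_j>0\ \text{ for large }\nu,\qquad g_j/g_{j-1}\to\infty.\tag{15}
$$

Now fix $n\ge2$ and put $A_n=Q-\lambda_nD$. By (F), one sequence $K^\nu$ works for both $F=A$ and $F=A_n$. Use the basis $\mathcal C$, and let $g_j$ refer to $A$. If the last nonzero entry of a vector $v$ is $v_l$, then $-K^\nu v\sim v_lg_l$ by (15).

Apply this to the nonzero vectors $v=A_n^{j-1}B$, $j=1,\dots,m$. By (15) for $A_n$, the position $l$ increases strictly with $j$, and $v_l>0$. Hence $l=j$, and $(B,\dots,A_n^{m-1}B)$ is upper triangular with positive diagonal.

It follows that $A_n=A-(\lambda_n-\lambda_1)D$ is Hessenberg with positive subdiagonal in the basis $\mathcal C$. So $\hat D$ is Hessenberg and $1+(\lambda_n-\lambda_1)\eta_i>0$. Since $n$ is arbitrary, $\eta_i\ge0$.

**Step 2: (C) implies (F).** In adapted coordinates, replace $A$ by $A+\delta I$, and let $J=[\tau_N,1]$. Start from $G=\tau^{\beta_m}\phi_m$ and apply Lemma 2(a) with $\rho=\tau^{\beta_{j-1}}$, for $j=m,\dots,1$. The result is stable on $J$ and has the form (9) with constant $k_j$. This proves (i).

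**Step 3: sufficiency of (10), and proof of (iv).** The indices in Algorithm 1 are

$$
h_q=\max_{q\le i\le p}\{m_i-2(i-q)\}.
$$

We claim that

$$
m_q\le h_q\le m_{q+r},\qquad 0\le q\le p.\tag{16}
$$

The lower bound is the term $i=q$. For the upper bound, terms with $i\le q+r$ are clearly at most $m_{q+r}$. For $i>q+r$, condition (10) on the blocks $q+r+1,\dots,i$ gives $m_i-m_{q+r}\le2(i-q)$, as required.

Since $h_q\ge m_q>m_{q-1}$, we have $h_q-h_{q-1}\in\{1,2\}$. Before the update with index $q$, the polynomial $G$ has degree $m-h_q$ and satisfies $G(\cdot,0)=\phi_{h_q}(\cdot,0)$. Lemma 2 therefore applies to every update, and the final $G$ is stable on $[0,1]$.

By (16), $j\le m_{\beta_j}\le h_{\beta_j}$ and $j\le h_{\mu_j}\le m_{\mu_j+r}$. These give $\mu_j\le\beta_j\le\mu_j+r$, and hence

$$
0\le\beta_j-\mu_j\le w_j.\tag{17}
$$

The returned gain is thus a polynomial of degree at most $r$, and the local feedback is bounded from $X_r$ to $L^2$. By (9), $\Phi=G$ for the shifted system, so $K$ is a $\delta$-gain.

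For the decay estimate, put

$$
W(\tau)=\mathrm{diag}\{\tau^{-w_j}\},\qquad H(\tau)=W\big(M(\tau)+\tau BK\big)W^{-1}.
$$

Conjugation by $W$ multiplies the entry $(i,j)$ by $\tau^{w_j-w_i}$. On and above the diagonal this power is nonnegative. On the subdiagonal it is $0$ or $-1$, and it is $-1$ only on reactive links, where $M_{i+1,i}$ contains a factor $\tau$. The feedback contributes the entries

$$
-\kappa_j\,\tau^{(1-w_1)+w_j-(\beta_j-\mu_j)},
$$

whose exponents are nonnegative by (17).

So $H$ is a polynomial matrix. Its characteristic polynomial is $G$, also at $\tau=0$ by continuity. By compactness, $|e^{tH(\tau)}|\le C$ for all $t\ge0$ and $\tau\in[0,1]$. The closed-loop modes satisfy

$$
W(\tau_n)z_n(t)=e^{-\delta t}e^{t\xi_nH(\tau_n)}W(\tau_n)z_n(0).
$$

Summing squares gives the estimate in (iv). Strong continuity follows by dominated convergence.

**Step 4: necessity of (10).** Assume (C), and suppose that $\delta$-gains of degree at most $r$ exist for all $\delta$. Fix $r<q\le q'\le p$ and put $\bar m=m_{q'}$. We will show that stability forces the coefficients in (9) to take many independent directions as $n$ varies, while the degree bound permits only a few.

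For each $\theta\in\mathbb N$, choose a $\theta^{2m}$-gain of degree at most $r$. Write $\Phi(s,\tau_n)=\sum_ja_j(n)s^{m-j}$, where $A$ is not shifted. The zeros of this polynomial lie in $\mathrm{Re}\,s<-\tau_n\theta^{2m}$. For $0\le j\le\bar m$, define

$$
y_j(\xi)=\theta^{-j^2}\xi^{-\beta_j}k_j(\xi),\qquad \hat a_j(n)=\theta^{-j^2}a_j(n),
$$

and let $y=(y_0,\dots,y_{\bar m})$. Note that $y_0=1$.

Only $\phi_0,\dots,\phi_j$ contribute to $a_j$, and their coefficients are bounded on $[0,1]$. Since $\theta^{i^2-j^2}\le\theta^{-1}$ for $i<j$, formula (9) gives

$$
\hat a_j(n)=\rho_j(\tau_n)\,y_j(\xi_n)+O\big(\theta^{-1}|y(\xi_n)|\big),\tag{18}
$$

uniformly in $n$ and $\theta$. In particular, $\hat a_j(n)\le C|y(\xi_n)|$. As the $\rho_j$ are bounded away from zero, two facts follow.

*Fact A. Let $Y$ be a limit of $y(\xi_n)/|y(\xi_n)|$ along a sequence $\theta\to\infty$, where $n$ may depend on $\theta$. Then $Y_iY_l=0$ whenever $l-i\ge3$.*

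Indeed, (14) gives

$$
0<\hat a_i\hat a_l\le C\theta^{8-4(l-i)}\hat a_{i+2}\hat a_{l-2}\le C\theta^{-4}|y|^2.
$$

By (18), $y_iy_l=O(\theta^{-1}|y|^2)$.

*Fact B. For fixed $n$ and $j<\bar m$, we have $y_j(\xi_n)/|y(\xi_n)|\to0$ as $\theta\to\infty$.*

Indeed, (13) gives

$$
\hat a_{j+1}/\hat a_j\ge\tau_n\theta^{2m-2j-1}/m\ge\tau_n\theta/m.
$$

Hence $\hat a_j=o(|y|)$, and (18) applies.

Now fix $l$ with $m_{q-1}\le l<\bar m$, and consider

$$
f(\xi)=\frac{\sum_{l<j\le\bar m}y_j(\xi)^2}{\sum_{0\le j\le l}y_j(\xi)^2}.
$$

Multiplying numerator and denominator by $\xi^{2p}$ shows that $f$ is a quotient of polynomials of degree at most $d=2(p+r)$. The displayed denominator is at least one. For $j>l$ we have $\beta_j\ge q>r$, so $f(\xi)\to0$ as $\xi\to\infty$. By Fact B, $f(\xi_n)\ge1$ for all $n\le2d+1$ once $\theta$ is large.

Lemma 4 provides an index $n=n(l,\theta)$ with $1\le f(\xi_n)\le C_d$, where $C_d$ is independent of $\theta$. Pass to a subsequence along which the corresponding unit vectors $y/|y|$ converge to a limit $Y^l$, for every $l$. The two bounds on $f$ show that $Y^l$ has a nonzero entry at some position $\le l$ and another at some position $>l$. By Fact A, its last nonzero entry is at position $l+1$ or $l+2$.

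Let $I=\{m_{q-1}+1,\dots,\bar m\}$, and let $S=\sigma_q+\dots+\sigma_{q'}$ be its size. Take the $\lceil S/2\rceil$ values $l=m_{q-1},m_{q-1}+2,\dots$ that are below $\bar m$. The restrictions of the corresponding $Y^l$ to $I$ have their last nonzero entries at distinct positions, so they are linearly independent. Independence is an open condition. Hence, for some large $\theta$, the function $(y_j(\xi))_{j\in I}$ takes $\lceil S/2\rceil$ linearly independent values.

On the other hand, $\deg k_j\le r$ and $q\le\beta_j\le q'$ for $j\in I$. For this $\theta$ there are therefore constant vectors $v_i$ such that

$$
(y_j(\xi))_{j\in I}=\sum_{i=q-r}^{q'}\xi^{-i}v_i.
$$

It follows that $\lceil S/2\rceil\le q'-q+1+r$, which is (10). Together with Step 3, this proves (ii).

**Step 5: proof of (iii).** The property $r^*=0$ implies (F), and for $r=0$ condition (10) says that all $\sigma_i\le2$. The first assertion thus follows from (i) and (ii).

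Assume (L). Then (C) holds by (i), and we use adapted coordinates. Dividing (5) by $\lambda_n$ and letting $n\to\infty$ gives $\mathrm{Sym}(PD)\ge0$. Split $E=P^{1/2}DP^{-1/2}$ into its symmetric part $E_+\ge0$ and its skew part $E_-$. In the Frobenius norm,

$$
|E_+|_F\le\operatorname{tr}D,\qquad |E_+|_F^2-|E_-|_F^2=\operatorname{tr}(D^2)>0.
$$

Thus $|E|\le2\operatorname{tr}D$, whatever the value of $\delta$.

For row vectors put $\|v\|=|vP^{-1/2}|$, so that $\|vD\|\le2\operatorname{tr}D\,\|v\|$. If $vB=0$, evaluating the quadratic form (5) with $n=1$ at $P^{-1}v^\top$ gives $\delta\|v\|\le\|vA\|$.

Let $N_j=\max_{i\ge j}\|e_i^\top\|$. Since $A$ is Hessenberg, we obtain $\delta N_{j+1}\le CN_j$. If link $j$ is diffusive, then $e_{j+1}^\top D$ equals $-e_j^\top$ plus a combination of the $e_i^\top$ with $i>j$. Hence $N_j\le CN_{j+1}$. Both constants are independent of $\delta$, which is a contradiction for large $\delta$. So all $\sigma_i=1$.

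Conversely, let $B$ be a positive multiple of $e_1$, let $A$ be Hessenberg with positive subdiagonal, and let $D$ be upper triangular with positive diagonal. We find $K$ and $P>0$ with

$$
\mathrm{Sym}(PD)>0,\qquad \mathrm{Sym}(P(A+BK))+\delta P<0,\tag{19}
$$

which implies (5). The argument is the usual backstepping induction, and the case $m=1$ is clear.

Write the state as $(z_1,z')$. Let $A',D'$ be the trailing submatrices and $B'=A_{21}e_1$, and let $K',P'$ solve (19) for $(D',A',B')$. Use the coordinates $(\zeta,z')$ with $\zeta=z_1-K'z'$. Then $B$ is unchanged, $D$ is block upper triangular with diagonal blocks $d_1$ and $D'$, and the trailing block of $A$ is $A'+B'K'$.

By a Schur complement, $P=\mathrm{diag}\{\varepsilon,P'\}$ satisfies the first inequality in (19) for small $\varepsilon$. In the second inequality, the trailing block is already negative definite. The feedback $-k\zeta$ changes only the $(1,1)$ entry and sends it to $-\infty$ as $k\to\infty$. Hence (19) holds for large $k$. ∎

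**Remark 1.** Under (C), we always have $r^*\le\lfloor m/3\rfloor$. Indeed, if $r^*=r\ge1$, then (10) fails for $r-1$ on some run of blocks $q,\dots,q'$ with $q\ge r$. This run contains at least $2r+1$ states, and at least $r-1$ states precede it.

## 4. Worked examples

*A reactive cascade.* By Example 1, every system of Kitsos and Fridman (2022a) has property (L). An arbitrary gain designed for $Q$ may fail, as they explain, but a suitably chosen constant gain works. Their numerical example has $\delta=9$, $B=e_1$, $\lambda_n=(n-\frac12)^2$, and

$$
D=\mathrm{diag}\{4,5,6\},\qquad Q=\begin{pmatrix}10&4&8\\1&10&2\\0&1&20\end{pmatrix}.
$$

Take $K=-(79,\ 2404,\ 36768)$. The characteristic polynomial of $Q+9I+BK-\lambda D$ is $s^3+a_1s^2+a_2s+a_3$, where

$$
\begin{aligned}
a_1&=15\lambda+12,\\
a_2&=74\lambda^2+209\lambda+69,\\
a_3&=120\lambda^3+764\lambda^2+1056\lambda+100,\\
a_1a_2-a_3&=990\lambda^3+3259\lambda^2+2487\lambda+728.
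\end{aligned}
$$

All four quantities are positive for $\lambda\ge0$, so $K$ is a $9$-gain.

*A branching network.* For system (6), formula (10) gives

$$
r^*=\min\{\ell+1,\ \lceil\sigma/2\rceil-1\}.
$$

Every degree therefore occurs with diagonal diffusion and control in the first equation only. For $m\ge6$, the choice $\ell=\lfloor m/3\rfloor-1$ attains the bound of Remark 1.

When one controlled species feeds $\sigma$ others directly ($\ell=1$), we obtain:

| Species fed, $\sigma$ | Least degree $r^*$ | Property (L) |
|---|---|---|
| 1 | 0 | holds |
| 2 | 0 | fails |
| 3 or 4 | 1 | fails |
| 5 or more | 2 | fails |

Increasing $a$ in (6) has the same effect on (3) as increasing $\delta$. So for $\ell=1$, $\sigma=3$ and large $a$, no constant gain makes all modes asymptotically stable, although (F) holds. This is the system of four equations announced in the Introduction.

*Interaction between blocks.* In Example 2, the sizes $(1,3)$ and $(1,3,3)$ give $r^*=1$, whereas $(1,3,3,3)$ gives $r^*=2$. The least degree is thus not determined by the size of the largest block.

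## 5. Conclusion

For single-input systems whose diffusion matrix has real positive eigenvalues, the matrix $\mathcal C^{-1}D\mathcal C$ decides whether constant gains attain every decay rate on finite sets of modes, on all modes, or with a common Lyapunov matrix. In the first of these classes, it also determines the least degree of a polynomial gain serving all modes.

When (C) fails, Theorem 1 gives only $r^*\ge1$, and the exact value remains open. Systems with several inputs, and local feedbacks with odd derivatives or space-dependent coefficients, are not covered.
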